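# How Many Planted Cliques Can Be Found One Eigenvector at a Time?

Claude

*Autonomous unpublished manuscript*

**Sharp limits on the spacing and the number of cliques**

## Abstract

Sochinski's algorithm searches for $m$ disjoint cliques planted in $G(n,p)$ by thresholding $m$ eigenvectors, one for each clique. Its guarantee requires the clique sizes to differ by at least a multiple of $\sqrt{np}$. This paper determines how far that requirement can be lowered. We assume that $\ln^5 n/n\le p\le 1/2$, that all sizes are at least $\max(C_0\sqrt{np},n^{1/3})$ for a large constant $C_0$, and that either the sizes are distinct or $p$ is constant.

When $m$ is at least a fixed power of $n$, the critical spacing is $\sqrt{14p\ln m/(5(1-p))}$. Above it the algorithm succeeds without its clean-up step, and below it the algorithm fails. When $p\ln n\to\infty$, this determines the largest number of cliques the algorithm can recover, over all permitted sizes. At $p=1/2$ the number is asymptotically $(20/7)^{1/4}\sqrt n/(\ln n)^{1/4}$. With a large constant times that many cliques, some clique is nearly orthogonal to every eigenvector.

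## Contents

1. Main Results and Algorithm
2. Proof of Theorem 1.1
3. Case with well-spaced cliques
4. Counting the cliques
5. Conclusion

## 1 Main Results and Algorithm

Fix disjoint sets $S_1,\dots,S_m\subset\{1,\dots,n\}$ of sizes $k_1\ge\dots\ge k_m$. Join every pair of vertices inside each set, and join every other pair independently with probability $p$. Alon, Krivelevich and Sudakov [2] showed that one eigenvector locates a single clique of size $C\sqrt n$ when $p=1/2$. Sochinski [12, Algorithm 2] extended their method to several cliques of unknown sizes. Write $q=1-p$.

**Algorithm 1** (Sochinski)

1. Form the matrix $B$ with entry $q$ on edges and on the diagonal, and $-p$ elsewhere.
2. Compute its largest eigenvalues $\lambda_1\ge\dots\ge\lambda_m$ and unit eigenvectors $v_1,\dots,v_m$.
3. Set $\hat k_i=\lambda_i/q$ and $T_i=\{r:|v_i(r)|\ge \frac12\hat k_i^{-1/2}\}$.
4. (Clean-up.) Output the sets $Q_i$ of vertices with at least $0.655\,\hat k_i$ neighbors in $T_i$.

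The guarantee in [12] assumes $k_i-k_{i+1}\ge C\sqrt{inp}$, which leaves room for only $O((n/p)^{1/5})$ cliques. We show that the true spacing threshold is given by
$$\gamma(N)=\sqrt{\frac{14\,p\ln N}{5\,q}}.$$

The algorithm *fails* if some $S_j$ is not among its outputs. "With high probability" means with probability tending to 1 as $n\to\infty$. All our results use the following condition.

**Condition (A).** We have $\ln^5n/n\le p\le 1/2$ and $k_m\ge\max(C_0\sqrt{np},\,n^{1/3})$. Either the sizes are distinct, or $p$ does not depend on $n$.

The term $n^{1/3}$ is redundant when $p\ge n^{-1/3}$.

**Theorem 1.1** *For every $\varepsilon>0$ there is $C_0$ such that the following holds under (A). Suppose there are $N\ge n^\varepsilon$ disjoint triples $\{i-1,i,i+1\}$ with*
$$k_{i-1}-k_{i+1}\le 2(1-\varepsilon)\gamma(N).$$
*Then Algorithm 1 fails with high probability, with or without its clean-up step.*

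**Theorem 1.2** *For every $\varepsilon>0$ there is $C_0$ such that the following holds under (A). If $k_i-k_{i+1}\ge\gamma(mn^{\varepsilon})$ for all $i<m$, then with high probability $T_i=Q_i=S_i$ for all $i$.*

The two theorems match when $m$ is at least a fixed power of $n$. Theorem 1.2 also answers, in its range, the question in [12] of whether the clean-up step is needed.

Theorem 1.1 places no spacing condition on the remaining cliques, so it limits the number of cliques however their sizes are arranged. Put
$$m_*=\Big(\frac{20\,q}{7\,p\ln n}\Big)^{1/4}\sqrt n .$$

**Corollary 1.3** *For every $\varepsilon>0$ there is $C_0$ such that the following hold under (A).*

*(a) Let $p\ln n\to\infty$. If $m\ge(1+\varepsilon)m_*$, then for every choice of sizes Algorithm 1 fails with high probability. If $m\le(1-\varepsilon)m_*$, there are sizes satisfying (A) for which it succeeds with high probability.*

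*(b) Let the sizes be $m=n^{1/2-o(1)}$ consecutive integers. With high probability Algorithm 1 succeeds if $p\le(5/7-\varepsilon)/\ln n$ and fails if $p\ge(5/7+\varepsilon)/\ln n$.*

At the order $m_*$, the obstruction lies in the eigenvectors themselves. Let $u_j=\mathbf 1_{S_j}/\sqrt{k_j}$, and call $|\langle u_j,v\rangle|$ the *overlap* of a unit vector $v$ with $S_j$.

**Theorem 1.4** *For every $\tau>0$ there are $C_0$ and $\Lambda$ such that the following holds under (A). If $p\ln n\to\infty$ and $m\ge\Lambda m_*$, then with high probability some planted clique has overlap at most $\tau$ with every unit eigenvector of $B$.*

The closest earlier results are eigenvector perturbation bounds for random noise. For a signal of rank $m$, O'Rourke, Vu and Wang [11] require gaps of order $m^2\sqrt{\ln n}$ under Gaussian noise. The bounds of Liu, Wang and Wang [9] cover random graphs and require gaps of order at least $m\ln n$. Zhong [16] controls the top eigenvector at spacing $\ln^{2+\varepsilon}n$ without a rank restriction, but needs the noise entries to be independent in the eigenbasis of the signal. These results do not identify the threshold above or its order.

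Knowles and Yin [8] showed that a bounded number of nearby outliers is governed by a small random matrix. We establish such a reduction in the presence of polynomially many other cliques. The underlying picture is that of the Rosenzweig–Porter model [3, 5, 13]. Our Schur complement arguments follow the method of local laws, and a random trace correction like our $\phi$ appears in [11]. Lemma 2.6 uses the leave-one-out method, with which Abbe, Fan, Wang and Zhong [1] removed the clean-up step for the two-block stochastic block model.

Our lower bounds concern the use of one eigenvector per clique, and they do not assert computational hardness. Methods that use a whole eigenspace can recover clusters without size gaps [6, 10].

## 2 Proof of Theorem 1.1

There are two ways for the algorithm to fail. Where the sizes are moderately spaced, an unusual set of edge counts among three cliques puts two of them in the same set $T_i$. Where the sizes are crowded, some clique is spread over many eigenvectors. We develop both mechanisms and then show that one of them must apply.

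### 2.1 Splitting the adjacency matrix

Set
$$a_j=qk_j,\qquad A=\sum_j a_ju_ju_j^T,\qquad E=B-A,\qquad \sigma^2=pq,\qquad \rho=6/C_0 .$$
We always take $\rho$ small. Constants $C,c$ and those in $O(\cdot)$ are absolute unless stated otherwise. Terms $o(\cdot)$ may depend on all fixed parameters.

The matrix $E$ vanishes inside each clique. Its other entries above the diagonal are independent and centered, with variance $\sigma^2$. With high probability,
$$\|E\|\le3\sqrt{np}\le\rho a_m \tag{1}$$
(see [15, Theorem 1.4] and [12, Lemma 2.3]). We work on this event. Weyl's inequality gives $|\lambda_i-a_i|\le\rho a_m$ for $i\le m$, and all other eigenvalues are at most $\rho a_m$. Every eigenvalue $\lambda$ of $B$ with unit eigenvector $v$ satisfies
$$\|(A-\lambda)v\|\le\rho a_m,\qquad\text{so}\qquad |a_j-\lambda|\,|\langle u_j,v\rangle|\le\rho a_m. \tag{2}$$

Our unit of spacing is $h=\max(1,\sigma\sqrt{\ln n})$. Put $K^2=1/\ln(1/p)$. Considering $p\ge(\ln n)^{-1/2}$ and $p<(\ln n)^{-1/2}$ separately shows that
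$$\sigma^2\le K^2=o(h).$$

We use the following standard inequalities. The first three can be found in [14].

- **Bernstein.** A sum of independent centered variables, each bounded by $b$ and with total variance $s^2$, exceeds $s\sqrt{2t}+bt$ with probability at most $e^{-t}$.
- **Hanson–Wright.** If $\xi$ has independent centered $s$-subgaussian entries, then $|\xi^TZ\xi-\mathbb E\xi^TZ\xi|\le Cs^2(\|Z\|_F\sqrt t+\|Z\|t)$ with probability at least $1-4e^{-t}$.
- **Talagrand.** A convex 1-Lipschitz function of independent variables bounded by 1 exceeds its mean by $t$ with probability at most $Ce^{-ct^2}$.
- **Kearns–Saul** [4]. A centered Bernoulli$(p')$ variable has subgaussian variance proxy $(1-2p')/(2\ln\frac{1-p'}{p'})$. In particular, it is $CK$-subgaussian whenever $p'\le2p^{1/4}$.

A *coupling* is a real symmetric matrix $w$ with zero diagonal. We write $|w|^2=\sum_{j<l}w_{jl}^2$.

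Fix an integer $\ell$. A *group* is a set $I$ of at most $\ell$ consecutive indices. Let $U_I$ have columns $u_j$ for $j\in I$. Then
$$M_I:=U_I^TBU_I=\operatorname{diag}(a_j)_{j\in I}+W_I,$$
where $W_I$ is a coupling. Its entries above the diagonal are independent centered binomial edge counts, scaled to have variance $\sigma^2$.

If $h\le4\sigma\sqrt{\ln n}$, the unscaled counts have variance at least $\sqrt n$. The de Moivre–Laplace local estimate therefore applies at $O(\sqrt{\ln n})$ standard deviations. For fixed $\beta>0$ and any coupling with $|w|\le2h$, it gives
$$\mathbb P(\|W_I-w\|\le\beta h)\ge n^{-o(1)}e^{-|w|^2/(2\sigma^2)}. \tag{3}$$

### 2.2 Reducing a group of cliques to a small matrix

Let $V=\bigcup_{j\in I}S_j$. Let $B^I$ be $B$ with the vertices of $V$ deleted, and let $Y$ be the $V\times V^c$ block of $B$. The matrices $B^I$, $Y$ and $M_I$ are independent. Regarding the columns of $U_I$ as vectors on $V$ where appropriate, define
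$$G_I=(z-B^I)^{-1},\qquad \phi_I=z-\sigma^2\operatorname{tr}G_I,\qquad \kappa_I^2=1+\sigma^2\|G_I\|_F^2,$$
$$X_I=U_I^TYG_IY^TU_I-\sigma^2\operatorname{tr}G_I .$$
We omit the subscript when $I$ is empty. The spectral theorem gives
$$\operatorname{Im}\phi_I=\kappa_I^2\operatorname{Im}z,\qquad |\phi_I'-1|\le\sigma^2\|G_I\|_F^2. \tag{4}$$

Fix $\beta\in(0,1]$. A point $z$ with real part $x$ is *admissible* for $I$ if $x/4\le a_j\le4x$ for all $j\in I$, $|\operatorname{Im}z|\le x$, and $\|G_I(z)\|\le1/(\beta h)$.

**Lemma 2.1** *With high probability, the following hold for all nonempty groups $I$ and all admissible $z$.*

*(a) $\|X_I\|\le Ch(\sigma\|G_I\|_F+h\|G_I\|)+o(1)$.*

*(b) There is an analytic matrix $\Xi_I(z)$ with $\|\Xi_I-X_I\|=o(h)\kappa_I^2$ such that, off the spectrum of $B$,*
$$U_I^TGU_I=(\phi_I-M_I-\Xi_I)^{-1}.$$
*The functions $\det(z-B)$ and $\det(\phi_I-M_I-\Xi_I)$ have the same admissible zeros, with multiplicity.*

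*(c) If $\operatorname{Im}z\ge\beta h$, then $|\phi-\phi_I|=o(h)\kappa_I^2$.*

*The same statements hold with $B$ replaced by $B^J$, for every group $J$ and every single index $I=\{j\}$ outside $J$.*

**Proof:** In this proof only, $O(\cdot)$ may depend on $\ell$ and $\beta$, and on $p$ if $p$ is constant. Condition on $B^I$, whose noise part obeys (1), and fix an admissible $z$. Then $x\ge n^{1/3}/8$ and $|V|=O(x)$.

Let $P$ be the spectral projection of $B^I$ onto $[x/2,3x/2]$. By Weyl's inequality, its rank is at most the number of $a_j$ in $[x/4,4x]$. This number is $O(x)$ under either alternative in (A). Hence
$$\|G_I\|_F^2\le4n/x^2+O(x)=O(x).$$

*Quadratic forms.* Let $f$ be a real unit vector in the range of $U_I$, and let $\xi=Y^Tf$. The entries of $\xi$ are independent with variance $\sigma^2$, and $\|f\|_\infty\le2/\sqrt x$. Put $\tilde\sigma^2=\sigma^2+\ln^2n/x$. Bernstein's inequality gives $\mathbb P(|\xi_r|>3\tilde\sigma\sqrt t)\le2e^{-t}$ for $t\le\ln^2n$.

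Truncating at $3\tilde\sigma\ln n$ and recentering therefore makes the entries $C\tilde\sigma$-subgaussian. The probability that truncation occurs and the changes in the first two moments are smaller than every power of $n$. Apply Hanson–Wright with $Z=G_I$ and with $Z=G_I^*G_I$. With probability $1-O(n^{-100})$,
$$|\xi^TZ\xi-\sigma^2\operatorname{tr}Z|\le Ch(\sigma\|Z\|_F+h\|Z\|)+o(1).$$
Here the term $\ln^2n/x$ contributes $o(1)$ because $\|Z\|_F=O(\sqrt x)$. A finite net of vectors $f$ now gives (a) and the bound $\|G_IY^TU_I\|=O(\kappa_I)$.

*Norm bounds.* Let $\Pi=1-U_IU_I^T$ on $\mathbb R^V$, and let $\psi$ range over an orthonormal eigenbasis of $B^I$. We claim that, with probability $1-O(n^{-100})$,
$$\|E_{VV}\|,\ \|YP\|,\ \max_\psi\|Y\psi\|=O(K\sqrt x),\qquad \|\Pi YG_IY^TU_I\|=O(K\kappa_I\sqrt x). \tag{5}$$
The first three norms are suprema of $CK$-subgaussian linear forms over spheres of dimension $O(x)$. Nets of size $e^{O(x)}$ give their bounds.

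For the fourth, also condition on the number of neighbors that each vertex outside $V$ has in each $S_j$, $j\in I$. This fixes $\zeta=G_IY^Tf$. By Bernstein's inequality we may assume that all these numbers are at most $2p^{1/4}k_j$. The neighborhoods are now independent uniform subsets of prescribed sizes, so their indicators are negatively associated [7]. In particular, the moment generating function of a linear form whose coefficients share a sign is at most its value for independent indicators.

If $e=\Pi e$ is a real unit vector, then $e$ sums to zero on each clique, so $e^TY\zeta$ has conditional mean zero. Split its coefficients into real and imaginary parts, and then by sign. The Cauchy–Schwarz and Kearns–Saul inequalities show that it is $CK\|\zeta\|$-subgaussian. A net over $e$ finishes the proof of (5).

The norms bounded so far, other than $\|YP\|$, are Lipschitz in $z$ with polynomial constants, and $P$ takes at most $O(n)$ values. A union bound over these values, over groups, and over a net of admissible points of mesh $n^{-10}$ makes all the bounds simultaneous.

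*Schur complements.* Put $R=E_{VV}+YG_IY^T$. Splitting $G_I$ by $P$ gives
$$\|R\|\le O(K\sqrt x)+O(K^2x/h)+2\|E\|^2/x\le x/2 .$$
Thus $F=z-\Pi R\Pi$, acting on the range of $\Pi$, satisfies $\|F^{-1}\|\le2/x$. Eliminate first $V^c$ and then the range of $\Pi$ from $z-B$. This gives the identity in (b) with
$$\Xi_I=X_I+U_I^TR\,\Pi F^{-1}\Pi R\,U_I,$$
as well as $\det(z-B)=\det(z-B^I)\det F\,\det(\phi_I-M_I-\Xi_I)$. By (5), $\|\Xi_I-X_I\|=O(K^2\kappa_I^2)$. This proves (b).

For (c), let $\tilde B$ be the compression of $B$ to the orthogonal complement of the range of $U_I$. Interlacing gives $|\operatorname{tr}G-\operatorname{tr}(z-\tilde B)^{-1}|=O(1/\operatorname{Im}z)$. Block inversion and (5) give
$$|\operatorname{tr}(z-\tilde B)^{-1}-\operatorname{tr}G_I|=|\operatorname{tr}F^{-1}(1+\Pi YG_I^2Y^T\Pi)|\le\frac2x\big(|V|+\|YG_I\|_F^2\big)=O(1+K^2\|G_I\|_F^2).$$
Multiplying by $\sigma^2$ proves (c).

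The proof used only that the graph has at most $n$ vertices, so it also applies to each $B^J$. ∎

**Note:** At a single point a stronger estimate holds. We have $\mathbb E\xi_r^4\le3\sigma^4+4\sigma^2/x$, so the variance of $\xi^TG_I\xi$ is at most $C(\sigma^2+1/x)\kappa_I^2$. By polarization, any admissible $z$ chosen as a function of $B^I$ satisfies
$$\mathbb E\big[\|X_I\|^2\,\big|\,B^I\big]=o(h^2)\kappa_I^2. \tag{6}$$

### 2.3 The eigenvectors of an isolated group

We first show that deleting a group opens a gap in the spectrum.

**Lemma 2.2** *There is an absolute constant $C_1\ge1$ such that, with $\eta=C_1h$, the following holds with high probability. Let $J$ be any group, possibly empty. Let $z=x+\mathrm i\eta$ with $x\ge a_m/2$, and put $s=\sum_{j\notin J}|\phi_J(z)-a_j|^{-2}$. If $\sigma^2s\le1/8$, then*
$$H:=\sum_{\lambda\in\operatorname{spec}B^J\cap[x/2,\,3x/2]}|z-\lambda|^{-2}\le12s,\qquad \sigma^2\|G_J\|_F^2\le2\rho^2+12\sigma^2s .$$

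**Proof:** By (2) applied to $B^J$, each eigenvector counted in $H$ has at least half its squared norm in the span of the $u_j$ with $j\notin J$ and $a_j\in[x/4,4x]$. Summing over these $j$,
$$H\le2\sum_j\|G_Ju_j\|^2=\frac2\eta\sum_j|\operatorname{Im}u_j^TG_Ju_j|.$$

Apply Lemma 2.1 to $B^J$ and $\{j\}$, with $\beta=1$. Write $\hat\phi,\hat\kappa$ for the quantities with both $J$ and $j$ deleted. The errors in (b) and (c) total at most $Ch\hat\kappa^2$. By (4), this is at most $\operatorname{Im}\hat\phi/10$ when $C_1$ is large. Hence
$$u_j^TG_Ju_j=(\phi_J-a_j+\omega_j)^{-1},\qquad|\omega_j|\le\operatorname{Im}\phi_J/9.$$
The imaginary part has absolute value at most $2\eta\kappa_J^2/|\phi_J-a_j|^2$. Thus $H\le4\kappa_J^2s$.

On the other hand,
$$\sigma^2\|G_J\|_F^2\le4\sigma^2n/x^2+\sigma^2H\le2\rho^2+\sigma^2H.$$
Together these give $\kappa_J^2\le3$, and both claims follow. ∎

**Lemma 2.3** *For every $\delta\in(0,1)$ there is $\theta>0$ such that, if $\rho\le\theta$, the following holds with high probability for any fixed $L$ and $\ell$. Let $i$ be any index for which $I=\{j:|a_j-a_i|\le Lh\}$ has at most $\ell$ elements and*
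$$\sum_{j\notin I}(a_j-a_i)^{-2}\le\theta^2/h^2. \tag{7}$$
*Let $\mu$ be a simple eigenvalue of $M_I$, within $10h$ of $a_i$ and at least $\delta h$ from the other eigenvalues. Let $y$ be its unit eigenvector. Then $B$ has a simple eigenvalue $\lambda$ with a unit eigenvector $v$ such that*
$$\|U_I^Tv-y\|\le\delta,\qquad|\operatorname{Re}\phi(\lambda+\mathrm i\eta)-\mu|\le\delta h/3 .$$

**Proof:** For $x\ge a_m/2$, at most $4n/x$ eigenvalues of $B^I$ exceed $x/2$. Therefore $\sigma^2|\operatorname{tr}G_I(x+\mathrm i\eta)|\le6np/x\le3\rho^2x$. By continuity there is $x_0=(1+O(\rho^2))a_i$ such that $z_0=x_0+\mathrm i\eta$ has $\operatorname{Re}\phi_I(z_0)=a_i$.

By (7) and Lemma 2.2, the spectrum of $B^I$ is at distance at least $h/(4\theta)$ from $z_0$, and $\sigma\|G_I(z_0)\|_F\le C\theta$. For small $\theta$, distances to this spectrum shrink by at most half on the disc $|z-x_0|\le\eta+11h$. Throughout the disc, then, $z$ is admissible and
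$$h\|G_I\|+\sigma\|G_I\|_F\le C\theta.$$
Put $\tilde z=z-x_0+a_i$. By (4), $\phi_I(z)=\tilde z+O(\theta h)$ on the disc. Lemma 2.1 gives
$$\phi_I-M_I-\Xi_I=\tilde z-M_I-\Xi'(z),\qquad\|\Xi'\|\le C\theta h .$$

On the circle $|\tilde z-\mu|=\delta h/4$ we have $\|(\tilde z-M_I)^{-1}\|\le4/(\delta h)$. Take $\theta=c\delta^2$. Then $\tilde z-M_I-t\Xi'$ is invertible on the circle for all $t\in[0,1]$. By the argument principle, $B$ has exactly one eigenvalue $\lambda$ inside, counted with multiplicity.

Integrating $U_I^TGU_I$ around the circle gives
$$\|(U_I^Tv)(U_I^Tv)^T-yy^T\|\le C\theta/\delta.$$
This proves the first conclusion for a suitable sign of $v$. For the second, Lemma 2.1(c) gives $\operatorname{Re}\phi(\lambda+\mathrm i\eta)=\lambda-x_0+a_i+O(\theta h)$. ∎

### 2.4 The eigenvectors of a crowded group

**Lemma 2.4** *For all $\tau,\varepsilon\in(0,1)$ there are $\ell$, $\beta$ and $C_0$ with the following property. Suppose $h\le4\sigma\sqrt{\ln n}$. Suppose also that there are at least $n^{\varepsilon/2}$ disjoint groups of size $\ell$, in each of which the $a_j$ differ by at most $\beta h$. Then with high probability some clique has overlap at most $\tau$ with every unit eigenvector of $B$.*

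**Proof:** Take $\ell\ge12/\tau^2$, and let $\Gamma$ be the adjacency matrix of a path on $\ell$ vertices. Its eigenvalues are simple, and the squared entries of its unit eigenvectors are at most $2/(\ell+1)$. Put $\alpha=\sqrt{\varepsilon/(32\ell)}$.

For each given group $I$, fix $j\in I$ and let $\mathcal R_I$ be the event $\|W_I-\alpha h\Gamma\|\le\beta h$. By (3), $\mathbb P(\mathcal R_I)\ge n^{-\varepsilon/4-o(1)}$. There is $\chi=\chi(\ell,\alpha)>0$ such that, for all small $\beta$, this event implies the following:

- $\|M_I-a_j\|\le h$;
- the eigenvalues of $M_I$ are at least $2\chi h$ apart;
- the squared entries of its unit eigenvectors are at most $3/\ell$.

Consider the grid of points $z=x+\mathrm i\beta h$ with $x\in\beta h\mathbb Z\cap[a_j/2,2a_j]$. All are admissible. Call $z$ *near* if $|\phi_I(z)-a_j|\le Rh$, where $R=R(\beta)$ is large.

The function $1/(\phi_I-a_j)$ is a diagonal resolvent entry of a real symmetric matrix. That matrix is obtained by bordering the diagonalized $B^I$ with entries $\sigma$ and corner $a_j$. So the function equals $\int(z-t)^{-1}d\nu(t)$ for a probability measure $\nu$, and the absolute values of its imaginary parts sum to at most $C/(\beta h)$ over the grid. A near point contributes at least $\beta/(R^2h)$. Hence there are at most $CR^2/\beta^2$ near points.

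By (4), $\kappa_I^2\le R/\beta$ at each near point. Let $\mathcal F_I$ be the event that $\|X_I\|>\beta^2h$ at some near point. By (6), $\mathbb P(\mathcal F_I)=o(1)$ uniformly in $I$.

The events $\mathcal R_I$ are independent, and the expected number that occur tends to infinity. With high probability at least half that number occur. Each $\mathcal F_I$ is independent of $\mathcal R_I$, so by Markov's inequality only a vanishing fraction of these groups also satisfy $\mathcal F_I$. We may therefore fix a group for which $\mathcal R_I$ holds and $\mathcal F_I$ does not.

Suppose an eigenvector with eigenvalue $\lambda$ has overlap greater than $\tau$ with $S_j$. For $\rho\le\tau/4$, (2) gives $|\lambda-a_j|\le a_j/4$. Some grid point then has $|x-\lambda|\le\beta h$, and taking imaginary parts there gives
$$\beta h\,|u_j^TGu_j|>\tau^2/2. \tag{8}$$

If this point is not near, then $|\phi_I-a_j|\ge\max(Rh,\beta h\kappa_I^2)$. For large $R$, Lemma 2.1 gives
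$$\|M_I-a_j\|+\|\Xi_I\|\le Ch(\kappa_I+1/\beta)+o(h)\kappa_I^2\le|\phi_I-a_j|/2.$$
The left side of (8) is then at most $2\beta/R$.

If the point is near, then $\|\Xi_I\|\le2\beta^2h$. Since $\operatorname{Im}\phi_I\ge\beta h$, dropping $\Xi_I$ changes the inverse in Lemma 2.1(b) by at most $4/h$. At most one eigenvalue of $M_I$ is within $\chi h$ of $\phi_I$. So the left side of (8) is at most $3/\ell+\beta/\chi+4\beta$.

For small $\beta$, both cases contradict (8). ∎

### 2.5 Three cliques that share an eigenvector

The constant in $\gamma$ comes from the identity
$$\begin{pmatrix}-1&\frac{2\sqrt2}7&-\frac{\sqrt3}7\\ \frac{2\sqrt2}7&0&-\frac{2\sqrt6}7\\ -\frac{\sqrt3}7&-\frac{2\sqrt6}7&1\end{pmatrix}y_*=-\frac27\,y_*,\qquad y_*=\frac1{\sqrt{12}}\begin{pmatrix}1\\2\sqrt2\\ \sqrt3\end{pmatrix}. \tag{9}$$
The coupling here has $|w|^2=5/7$, and two entries of $y_*$ are at least $1/2$. We need a stable version that allows unequal gaps.

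**Lemma 2.5** *For all $\varepsilon'>0$ and $b\ge1$ there is $\delta_0>0$ with the following property. Let $s,t\ge0$ with $s+t\le4$, and let $\mathcal Z\subset\mathbb R$ have at most $b$ points in $[-3,3]$. There is a coupling $w$ with*
$$|w|^2\le\tfrac5{28}(s+t)^2+\varepsilon'$$
*such that $\operatorname{diag}(-s,0,t)+w$ has an eigenvalue in $[-2,2]$ at distance at least $\delta_0$ from $\mathcal Z$ and from its other two eigenvalues. The corresponding unit eigenvector has two entries of absolute value at least $1/2+\delta_0$.*

**Proof:** Negating the matrix and reversing the coordinates if necessary, assume $t\le s$. Put $D=\operatorname{diag}(-s,0,t)$. For each $\mu$, the equation $(D+w)y_*=\mu y_*$ is a nonsingular linear system in the three entries of $w$. Its solution has the form $w_0+\mu w_1$, where $w_1y_*=y_*$. At $\mu_0=(s-5t)/14$ the solution is
$$w_{12}=\frac{\sqrt2(5s+3t)}{28},\qquad w_{13}=\frac{\sqrt3(5s-11t)}{42},\qquad w_{23}=-\frac{\sqrt6(s+23t)}{84},$$
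and
$$|w|^2=\tfrac5{28}(s+t)^2-\tfrac1{14}(s-t)(s+7t)\le\tfrac5{28}(s+t)^2.$$

The eigenvalue 1 of $w_1$ is simple. Otherwise the zero diagonal would force $w_1=1-ff^T$ with $f\in\{\pm1\}^3$ orthogonal to $y_*$, and no such $f$ exists. The derivative of the characteristic polynomial of $D+w_0+\mu w_1$, evaluated at $\mu$, is therefore a quadratic in $\mu$ with nonzero leading coefficient. So $\mu$ is a simple eigenvalue for all but at most two values of $\mu$.

Choose such a $\mu\notin\mathcal Z$ close to $\mu_0$. Then move $y_*$ slightly so that its last entry exceeds $1/2$, and solve for $w$ again. All the requirements now hold strictly for some $\delta_0>0$. With this $w$ they persist under small changes of $s$, $t$ and the points of $\mathcal Z\cap[-3,3]$. Compactness gives a uniform $\delta_0$. ∎

### 2.6 Thresholding and clean-up

**Lemma 2.6** *With high probability, for all $i\le m$ and all vertices $r$,*
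$$\sqrt{\hat k_i}\,v_i(r)=\begin{cases}\langle u_j,v_i\rangle+O(\rho)&\text{if }r\in S_j,\\ O(\rho)&\text{if $r$ is in no planted clique.}\end{cases}$$

**Proof:** Write $v=v_i$, $\lambda=\lambda_i$ and $\omega=|(Ev)(r)|$. Let $e$ be column $r$ of $E$ with its diagonal entry set to zero. Let $E'$ be $E$ with row and column $r$ set to zero.

The spectral projection $P$ of $A+E'$ onto $[a_i/2,\infty)$ is independent of $e$. Its rank is at most $4n/a_i$ by Weyl's inequality. Talagrand's inequality gives, for all $i$ and $r$,
$$\|Pe\|\le2\sigma\sqrt{n/a_i}+C\sqrt{\ln n}\le2\rho\sqrt{a_i}.$$
Since $(\lambda-A-E')v=(E-E')v$, we also have $\|(1-P)v\|\le3(\|E\|\,|v(r)|+\omega)/a_i$. Splitting $\langle e,v\rangle$ by $P$ yields
$$\omega\le|v(r)|+2\rho\sqrt{a_i}+3\rho\big(\rho a_i|v(r)|+\omega\big).$$
Moreover $|(Av)(r)|\le(v^TAv)^{1/2}\le\sqrt{2\lambda}$, so $\lambda|v(r)|\le\sqrt{2\lambda}+\omega$. These inequalities give $\omega\le C\rho\sqrt\lambda$.

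Now use $\lambda v=Av+Ev$. Outside the cliques $Av$ vanishes. On $S_j$ we obtain $\sqrt{\hat k_i}\,v(r)=\sqrt{a_j/\lambda}\,\langle u_j,v\rangle+O(\rho)$. By (2), removing the factor $\sqrt{a_j/\lambda}$ costs $O(\rho)$. ∎

**Lemma 2.7** *Fix $\delta>0$ and take $\rho$ small in terms of $\delta$. On the event of Lemma 2.6, Algorithm 1 fails, with or without clean-up, in each of these cases:*

*(a) some $v_i$ has overlap at least $1/2+\delta$ with two cliques;*

*(b) some $S_j$ has overlap at most $1/4$ with every $v_i$.*

**Proof:** In case (a), both cliques lie in $T_i$. By (2), each has size $(1+O(\rho))\hat k_i$, so both also lie in $Q_i$. One of the $m$ outputs is therefore not a planted clique.

In case (b), $S_j$ is disjoint from every $T_i$. Suppose that $Q_i=S_j$, and put $T=T_i$. Then $|T|\ge0.655\hat k_i\ge k_m/2$. Every clique that meets $T$ has overlap at least $1/2-O(\rho)$ with $v_i$, so at most four cliques meet $T$. Hence some $T'=T\cap S_l$ has $|T'|\ge|T|/4$.

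The number of neighbors of $r$ in $T$ is within 1 of $p|T|+(B\mathbf 1_T)(r)$. By (1), its average over $S_j$ is at most $(p+O(\rho))|T|$, and its average over $T'$ is at least $(p+1/8-O(\rho))|T|$. Since all of $S_j$ passes the clean-up test, so does some vertex of $T'$. This contradicts $Q_i=S_j$. ∎

### 2.7 Completing the proof

We may assume $\varepsilon\le1/2$. If the sizes are distinct, the hypothesis forces $\gamma(N)\ge1$. Under either alternative in (A), it follows that $h\le4\sigma\sqrt{\ln n}$. Also $q\gamma(N)\le2h$.

Take $\ell_0$ and $\beta$ from Lemma 2.4 with $\tau=1/4$, and put $\Lambda=8\ell_0/\beta$. Call a triple with center $i$ *crowded* if, for some $R\ge h$, the interval $[a_i-R,a_i+R]$ contains $a_j$ for more than $\Lambda R/h$ indices $j$.

**At least half the triples are crowded.** Choose one such interval for each crowded triple. A minimal subcover of their union splits into two families, each pairwise disjoint. One family covers at least $N/4$ centers.

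An interval of radius $R$ in this family contains $b>\Lambda R/h$ indices, which yield at least $b/(2\ell_0)$ disjoint groups of size $\ell_0$. At most $2R/(\beta h)\le b/(4\ell_0)$ of these have spread greater than $\beta h$. In total, at least $N/(16\ell_0)\ge n^{\varepsilon/2}$ groups remain. Lemmas 2.4 and 2.7(b) show that the algorithm fails.

**At least half the triples are not crowded.** For such a triple put $I=\{j:|a_j-a_i|\le Lh\}$, with $L\ge4$. Then $I$ contains the triple, $|I|\le\Lambda L$, and
$$\sum_{j\notin I}(a_j-a_i)^{-2}\le\int_{Lh}^\infty\frac{\Lambda R}h\cdot\frac{2\,dR}{R^3}=\frac{2\Lambda}{Lh^2}.$$

Apply Lemma 2.5 to the two gaps of the triple divided by $h$, with $\varepsilon'=\varepsilon^2/16$ and $b=3\Lambda$. Let $\mathcal Z$ consist of the numbers $(a_j-a_i)/h$ for the other indices of $I$. The resulting $\delta_0$ does not depend on $L$. Put $\delta=\delta_0/4$, take $\theta$ from Lemma 2.3, and then choose $L$ so that (7) holds.

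Extend the coupling $w$ by zeros to all of $I$. Since $h^2\le16\sigma^2\ln N/\varepsilon$,
$$|hw|^2\le\tfrac57(1-\varepsilon)^2q^2\gamma(N)^2+\varepsilon'h^2\le2(1-\varepsilon)\sigma^2\ln N .$$
By (3), for any fixed $\beta'>0$ the event $\|W_I-hw\|\le\beta'h$ has probability at least $N^{-1+\varepsilon}n^{-o(1)}$.

The sets $I$ are index intervals of bounded length, so a fixed positive fraction of them can be chosen pairwise disjoint. Their events are independent, and with high probability one occurs. For small $\beta'$, that $M_I$ has an eigenvalue meeting the conditions of Lemma 2.3, and its eigenvector has two entries of absolute value at least $1/2+2\delta$.

Lemma 2.3 gives a simple eigenvalue of $B$ whose eigenvector has overlap at least $1/2+\delta$ with two cliques. By (2), this eigenvalue is among the largest $m$. Lemma 2.7(a) completes the proof of Theorem 1.1. ∎

## 3 Case with well-spaced cliques

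To prove Theorem 1.2, we show that no coupling, on any number of cliques, causes an error more cheaply than (9).

**Lemma 3.1** *For every $\varepsilon>0$ there is $\delta_1>0$, independent of the dimension, with the following property. Let $D=\operatorname{diag}(d_j)$ with $d_j-d_{j+1}\ge1$, and let $w$ be a coupling with $|w|^2\le5/7-\varepsilon$. Then the eigenvalues of $D+w$ are at least $\delta_1$ apart. The unit eigenvector $y$ of the $j$th largest satisfies $|y_j|\ge1/2+\delta_1$ and $|y_l|\le1/2-\delta_1$ for $l\ne j$.*

**Proof:** For a unit vector $y$ put $\pi_j=y_j^2$. Call $y$ *ambiguous* if all $\pi_j\le1/4$, or if two of them are at least $1/4$.

**Claim:** If any coupling $w$ gives $D+w$ an ambiguous eigenvector with $\max\pi_j\ne1/2$, then $|w|^2\ge5/7$.

Let $(b_j)$ satisfy $\sum\pi_jb_j=0$. Pairing the eigenvalue equation with the vector $(b_jy_j)$ gives
$$\sum_j\pi_jb_jd_j=-\sum_{j<l}w_{jl}y_jy_l(b_j+b_l).$$
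We have $\sum_{j<l}\pi_j\pi_l(b_j+b_l)^2=\sum_j\pi_j(1-2\pi_j)b_j^2$. So Cauchy–Schwarz gives
$$\Big(\sum_j\pi_jb_jd_j\Big)^2\le|w|^2\sum_j\pi_j(1-2\pi_j)b_j^2. \tag{10}$$

Put $f(\pi)=\pi/(1-2\pi)$ and $\Psi(s)=\sum_jf(\pi_j)(d_j-s)^2$. The leading coefficient of $\Psi$ is positive if $\max\pi_j<1/2$. It is negative if some $\pi_i>1/2$, because then $\sum_{j\ne i}f(\pi_j)\le(1-\pi_i)/(2\pi_i-1)<-f(\pi_i)$.

Let $s_*$ be the critical point of $\Psi$, and take $b_j=(d_j-s_*)/(1-2\pi_j)$. Then $\sum\pi_jb_j=0$, and both sums in (10) equal $\Psi(s_*)$. Hence $|w|^2\ge\Psi(s_*)$.

*Suppose $\max\pi_j<1/2$.* For $0\le\pi<1/2$ and $r\ge0$, minimizing over $\pi$ shows that
$$f(\pi)r^2\ge\tfrac94\pi-\tfrac12(\tfrac32-r)_+^2.$$
List the distances $|d_j-s_*|$ as $r_1\le r_2\le\cdots$. The spacing gives $r_1+r_2\ge1$, $r_3\ge1$ and $r_4\ge3/2$. Thus $\sum(3/2-r_j)_+^2\le11/4$, and $\Psi(s_*)\ge7/8$.

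*Suppose $\max\pi_j>1/2$.* Now $\Psi(s_*)=\max\Psi$. Relabel, translate and reflect so that $\pi_0>1/2$, $d_0=0$, $\pi_1\ge1/4$ and $d_1\ge1$. If $d_1\ge2$, then $\Psi(0)\ge2$.

Otherwise all remaining points have $|d_j|\ge2$, except possibly one in $(-2,-1]$. Their total mass is $t=1-\pi_0-\pi_1<1/4$. For $s\in[0,1]$, the exceptional point is at distance at least $1-s$ from $-s$, and the others are at distance at least $2(1-s)$. Since $f(\pi)\ge\pi$ and $f'\le4$ on $[0,1/4]$,
$$\Psi(-s)\ge s^2f(\pi_0)+(1+s)^2f(\pi_1)+(1-s)^2f(t).$$
By convexity of $f$ on $[0,1/2)$, the right side does not increase when mass is moved from $\pi_1$ to $t$ until $\pi_1=1/4$. With $Z=2\pi_0-1\in(0,1/2]$, this gives
$$\Psi(-s)\ge-\frac{s^2(1+Z)}{2Z}+\frac{(1+s)^2}2+\frac{(1-s)^2(1-2Z)}{2(1+2Z)}.$$
At $s=4Z^2/(2Z^2+Z+1)$ the right side equals
$$\frac{4Z^2-Z+1}{2Z^2+Z+1}=\frac57+\frac{2(3Z-1)^2}{7(2Z^2+Z+1)}.$$
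This proves the claim.

Now let $|w|^2\le5/7-\varepsilon$. Suppose $y$ is ambiguous with $\max\pi_j\ne1/2$, and has residual $\nu=\|(D+w-\mu)y\|$ for some real $\mu$. A symmetric perturbation of Frobenius norm at most $2\nu$ makes $y$ an exact eigenvector. Absorb its diagonal into $D$ and rescale. The claim gives
$$|w|+2\nu\ge(1-4\nu)\sqrt{5/7},$$
so $\nu\ge\nu_0(\varepsilon)>0$. An ambiguous vector with $\max\pi_j=1/2$ is a limit of ambiguous vectors with $\max\pi_j>1/2$, so it obeys the same bound.

Thus every unit vector with residual below $\nu_0$ has one *leading* coordinate of absolute value above $1/2$, with all the others below $1/2$. The leading index is locally constant.

Suppose two eigenvalues were less than $\nu_0$ apart. The leading index would be constant on the unit circle spanned by their eigenvectors. This is impossible, since some vector on that circle vanishes at that index. The same reasoning applies to $D+tw$ for $0\le t\le1$, so by continuity the $j$th eigenvector has leading index $j$.

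Finally, suppose an eigenvector has $|y_l|$ within $\delta_1\le1/4$ of $1/2$. Then $|d_l-\mu|\le\|w\|/|y_l|\le5$. Changing $y_l$ by $O(\delta_1)$ and normalizing gives a vector with residual $O(\delta_1)$ and one coordinate exactly $\pm1/2$. Such a vector is ambiguous, which is impossible for small $\delta_1$. ∎

**Proof of Theorem 1.2:** Assume $\varepsilon\le1/4$. The sizes are distinct, so $m\le\sqrt{2n}$. The $a_j$ are separated by
$$\Delta=q\max(1,\gamma(mn^\varepsilon)),\qquad\text{where}\quad\sqrt\varepsilon\,h\le\Delta\le2h.$$
Take $\delta_1\le1/50$ from Lemma 3.1 with $\varepsilon/5$ in place of $\varepsilon$. Put $\delta=\sqrt\varepsilon\,\delta_1/2$, and take $\theta$ from Lemma 2.3. For a large fixed $L$, every window $I=\{j:|a_j-a_i|\le Lh\}$ has bounded size and satisfies (7).

For a coupling with $|w|=1$, the sum $\sum_{j<l}w_{jl}(W_I)_{jl}$ has variance $\sigma^2$ and independent edge terms bounded by $1/k_m$. Apply Bernstein's inequality with $t=\ln(mn^{\varepsilon/2})$, and take a union bound over the $m$ windows and a fine fixed net of couplings. Since $2\sigma^2t\le\frac57\Delta^2/(1+\varepsilon/2)$, with high probability every window satisfies
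$$|W_I|^2\le(5/7-\varepsilon/5)\Delta^2,\qquad\text{and hence}\qquad\|W_I\|\le2.4h.$$

Apply Lemma 3.1 to $M_I/\Delta$, and then apply Lemma 2.3. For each $i$ we obtain a simple eigenvalue $\lambda^{(i)}$ of $B$. Its eigenvector has overlap at least $1/2+\delta$ with $S_i$ and at most $1/2-\delta$ with every other clique. For cliques outside $I$, this holds because $\|U_I^Tv\|\ge1-\delta$. These $m$ eigenvalues are distinct, and by (2) they are the largest $m$.

It remains to check their order. For $x\ge a_m/2$, the spacing gives
$$\sigma^2\sum_j|\phi(x+\mathrm i\eta)-a_j|^{-2}\le C\sigma^2/\eta=o(1).$$
By Lemma 2.2 and (4), the function $\Phi(x)=\operatorname{Re}\phi(x+\mathrm i\eta)$ is increasing there. Lemma 2.3 gives $|\Phi(\lambda^{(i)})-a_i|<3h$. Thus $\lambda^{(i)}>\lambda^{(i+1)}$ whenever $a_i-a_{i+1}>6h$.

If the gap is at most $6h$, apply Lemma 2.3 in the window of $i$ to the two eigenvalues of $M_I$ with leading indices $i$ and $i+1$. The overlaps identify the resulting eigenvalues of $B$ as $\lambda^{(i)}$ and $\lambda^{(i+1)}$, and $\Phi(\lambda^{(i)})-\Phi(\lambda^{(i+1)})\ge\delta h/3$. So $\lambda^{(i)}=\lambda_i$ for every $i$.

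For small $\rho$, Lemma 2.6 now gives $T_i=S_i$. By Bernstein's inequality, with high probability every vertex outside $S_i$ has at most $0.51k_i$ neighbors in $S_i$, for all $i$. Since $|\hat k_i-k_i|\le\rho k_i$, the clean-up step leaves each $T_i$ unchanged. ∎

## 4 Counting the cliques

**Proof of Corollary 1.3:** For (a), put $g=\gamma(\sqrt n)$. Then $g\to\infty$ and $gm_*^2/2=n$.

Suppose $m\ge m_0:=\lceil(1+\varepsilon)m_*\rceil$, and consider the $m_0$ smallest cliques. Call an interior index $i$ *tight* if $k_{i-1}-k_{i+1}\le2(1-\delta)g$. If at most $\delta m_0$ indices are tight, then adding differences in steps of two shows that the $r$th smallest size is at least $(1-\delta)g(r-2-2\delta m_0)$. The sizes then sum to at least
$$(1-o(1))(1-\delta)(1-2\delta)^2gm_0^2/2.$$
This exceeds $n$ when $\delta$ is small in terms of $\varepsilon$, which is impossible.

There are therefore $N=\lfloor\delta m_0/3\rfloor=n^{1/2-o(1)}$ disjoint triples with tight centers. Since $\gamma(N)=(1-o(1))g$, Theorem 1.1 applies with $\delta/2$ in place of $\varepsilon$.

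Now suppose $m\le(1-\varepsilon)m_*$. Take
$$k_j=\big\lceil\max(C_0\sqrt{np},n^{1/3})\big\rceil+(m-j)\lceil(1+\varepsilon)g\rceil.$$
These sizes sum to at most $((1+\varepsilon)(1-\varepsilon)^2+o(1))n<n$. Theorem 1.2 applies to them.

For (b), $\gamma(\sqrt n)^2=7p\ln n/(5q)$. If $p\le(5/7-\varepsilon)/\ln n$, then $\gamma(mn^{\varepsilon'})<1$ for small $\varepsilon'$, and Theorem 1.2 applies. If $p\ge(5/7+\varepsilon)/\ln n$, then $(1-\varepsilon')\gamma(\lfloor m/3\rfloor)>1$ for small $\varepsilon'$, and Theorem 1.1 applies. ∎

**Proof of Theorem 1.4:** Here $h=\sigma\sqrt{\ln n}$ and $2n\le3m_*^2h$. Take $\ell$ and $\beta$ from Lemma 2.4 with $\varepsilon=1/2$.

At least $m/2$ cliques have $a_j\le2n/m$. They yield at least $m/(4\ell)$ disjoint groups of size $\ell$. The number of these with spread greater than $\beta h$ is at most
$$\frac{2n}{m\beta h}\le\frac{3m}{\Lambda^2\beta}.$$
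For large $\Lambda$, at least $m/(8\ell)\ge n^{1/4}$ groups remain, and Lemma 2.4 applies. ∎

## 5 Conclusion

At constant $p$, the guarantee in [12] needs size gaps of order at least $\sqrt n$ and covers $O(n^{1/5})$ cliques. Under (A), the same algorithm works with gaps of order $\sqrt{\ln n}$ and can recover $(1-\varepsilon)m_*$ cliques without clean-up. No permitted choice of sizes lets it recover $(1+\varepsilon)m_*$.

The first failure involves three cliques. Two cliques alone need $|w|^2=3/4$ to produce an ambiguous eigenvector at unit spacing, which would put $8/3$ in place of $14/5$ in $\gamma$. A third clique lowers the cost to $5/7$, and Lemma 3.1 shows that further cliques do not lower it again.

Several questions remain:

1. Can the assumption $k_m\ge n^{1/3}$ be removed when $p<n^{-1/3}$?
2. Our $C_0$ grows as $\varepsilon\to0$. What is the critical spacing for cliques whose sizes are a fixed, moderate multiple of $\sqrt{np}$?
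3. Which cutoff in place of $1/2$ allows the most cliques?
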